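\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\zb}[1]{\boldsymbol{#1}}
\newcommand{\tT}{\mathrm{T}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diff}{\,\mathrm{d}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\per}{per}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{What Entropic Matching Learns from Batches of Unpaired Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of a transfer operator $\mathcal T$ from $N$ batches of $M$ point pairs whose pairing is lost. The likelihood of a batch is a permanent. Beier, Bi, Sarrazin, Schmitzer and Steidl replaced it by a product of column means, which is the first half-step of Sinkhorn's algorithm. We ask what is learned if the algorithm is run to the end. We prove that, as $M\to\infty$, the population minimizers over all probability densities converge to the kernel of $\mathcal T(I+\sqrt{I-\mathcal T^*\mathcal T})^{-1}$. This is the true dynamics, run alternately forward and backward until the first passage time of a simple random walk. It has the correct singular vectors, but turns diffusion into a Cauchy flight. We also show that every convex loss with the symmetries of the permanent is biased. The bias of entropic matching can be removed by an explicit formula. On finite spaces, the corrected estimator reduces the asymptotic variance of a simple singular value $\rho$ by the factor $1-\rho^2$, compared with the half-step. Our formula also explains a published experiment in which entropic matching failed to recover a Markov chain.
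\end{abstract}

%------------------------------------------------------------------
\section{Introduction}\label{sec:intro}
%------------------------------------------------------------------
Let $X$ and $Y$ be the positions of a particle at two successive times, with laws $\mu$ and $\nu$ and joint law $\pi=p\cdot(\mu\otimes\nu)$. The density $p$ is the kernel of the transfer operator $\mathcal T\colon L^2(\mu)\to L^2(\nu)$. Beier, Bi, Sarrazin, Schmitzer and Steidl \cite{BBSSS} estimate it from groups of indistinguishable particles. We use their model together with a spectral gap.

\begin{assumption}[Sample generation]\label{asp}
The data are $N$ independent batches of $M\ge2$ independent pairs with law $\pi$. The pairing within a batch is not observed. The density $p$ is continuous, and the norm $\rho_1$ of $\mathcal T$ on functions of mean zero is less than one.
\end{assumption}

For a candidate density $q$ and one batch, put $A=(q(x_k,y_j))_{k,j=1}^M$. The negative log-likelihood and its tractable substitute from \cite{BBSSS} are
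\begin{equation}\label{eq:two}
\ell_{\per}(A)\coloneqq-\log\frac{\per A}{M!}
\qquad\text{and}\qquad
\ell_0(A)\coloneqq-\sum_{j=1}^M\log\Big(\frac1M\sum_{k=1}^MA_{kj}\Big).
\end{equation}
Both losses are \emph{consistent}, in the sense that their expectations are minimized at $q=p$, see \cite[Section 3]{BBSSS}.

The loss $\ell_0$ records the factors which normalize the columns of $A$. This is the first half-step of Sinkhorn's algorithm. Normalizing rows and columns alternately until convergence gives a loss $\ell_\infty$, which is the classical scaling approximation of the permanent \cite{LSW}. Unlike $\ell_0$, it takes into account that each $x_k$ has exactly one partner, and it is still convex. It is minimized by a natural procedure: match each batch by entropic optimal transport with cost $-\log q$, refit $q$ to the matches, and repeat. Why, then, should one stop after half a step, and what does the full procedure learn?

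\paragraph{Main results.}
We join the two losses by a convex family $\ell_\lambda$, where $\lambda\in[0,\infty]$ is the weight of the row constraint. Let $\tau$ be the first time at which a random walk on $\mathbb Z$ reaches $-1$, if it starts at $0$ and steps up with probability $\lambda/(1+2\lambda)$ and down otherwise. Let $p_\lambda$ be the kernel of
\[
\E\big[\underbrace{\mathcal T\mathcal T^*\mathcal T\cdots\mathcal T^*\mathcal T}_{\tau\text{ factors}}\big].
\]
For $\lambda=\infty$ the walk is symmetric, and this operator equals $\mathcal T(I+\sqrt{I-\mathcal T^*\mathcal T})^{-1}$. We prove the following.
\begin{itemize}
\item[i)] The expected loss $J_{M,\lambda}$ of \emph{every} probability density $q$ satisfies
\[
J_{M,\lambda}(q)\ge J_{M,\lambda}(p_\lambda)+\tfrac18\|q-p_\lambda\|_{L^1(\mu\otimes\nu)}^2-C/M,
\]
see Theorem \ref{thm:main}. So for large batches the procedure learns $p_\lambda$. This differs from $p$ unless $\lambda=0$ or $X$ and $Y$ are independent.
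\item[ii)] No convex loss with the permutation and scaling symmetries of the permanent is consistent. For large $M$, all such losses fail at any given positive $p\not\equiv1$, see Theorem \ref{thm:nogo}.
\item[iii)] The map $p\mapsto p_\lambda$ has an explicit Lipschitz inverse, which yields a consistent estimator as $N,M\to\infty$, see Theorem \ref{thm:sample}. On finite spaces, its asymptotic variance for a simple singular value $\rho$ is $(1-\rho^2)^2$ if $\lambda=\infty$, compared with $1-\rho^2$ if $\lambda=0$, see Corollary \ref{cor:var}. The gain is largest for $\rho$ near one, which is the case of coherent sets \cite{Fro}.
\end{itemize}

\paragraph{Related work.}
A single batch is a broken sample \cite{DFG}. The role of the singular values of $\mathcal T$ and of the Gaussian fluctuations of the two empirical measures is known from the detection problem \cite{BH,JWX}. For many batches, parametric rates uniform in $M$ are proved in \cite{BSS} for another consistent pseudo-likelihood. On finite spaces, least squares and moment estimators are treated in \cite{KalLaw,BS}.

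Alternating an entropic matching step with a refit is a common way to learn Markov models from aggregate counts \cite{SSKD,SZC}. Closest to our work is that of Mascherpa, Ringh, Taghvaei and Karlsson \cite{MRTK}. On finite spaces their convex program is our case $\lambda=\infty$. They prove existence, uniqueness criteria and convergence of the iteration. Near equilibrium they observe an error which does not decay, and attribute it to insufficient excitation. Our result identifies the limit and shows that it still determines the chain. The bias contrasts with deconvolution, where entropic transport and maximum likelihood agree \cite{RW}.

McCullagh \cite{McC} derived a determinantal correction to the scaling approximation of the permanent. It indicates that $\ell_\infty$ misses a term of order one, but does not locate the minimizer. The linearized scaling equations which we use, and second order expansions of empirical entropic transport for a fixed cost, are known \cite{HLP,GLN,GKRS}. Our Proposition \ref{prop:value} is of this type. To our knowledge, the minimization over the unknown density, its first passage solution, and the results ii) and iii) are new.

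\paragraph{Outline of the paper.}
Section \ref{sec:notation} fixes the notation. In Section \ref{sec:functionals} we introduce the losses, determine their population minimizers and prove the impossibility result. Section \ref{sec:estimation} treats finitely many batches and the correction of the bias. Two examples follow in Section \ref{sec:examples}, and open questions in Section \ref{sec:conclusion}. Two moment computations are deferred to Appendix \ref{app}.

%------------------------------------------------------------------
\section{Notation}\label{sec:notation}
%------------------------------------------------------------------
The measures $\mu$ and $\nu$ have full support on compact metric spaces $\X$ and $\Y$. We set $m\coloneqq\mu\otimes\nu$ and write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the norms of $L^1(m)$ and $L^2(m)$. Let $\mathcal D$ be the set of measurable $q\colon\X\times\Y\to[0,\infty)$ with $\int q\diff m=1$. Let $\mathcal B$ be the set of continuous $q\in\mathcal D$ with $\int q(x,\cdot)\diff\nu=\int q(\cdot,y)\diff\mu=1$ for all $x,y$. Thus $p\in\mathcal B$. A function is \emph{centered} if it has mean zero.

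For a kernel $q$ we put $T_qf\coloneqq\int q(x,\cdot)f(x)\diff\mu(x)$, so that $\mathcal T=T_p$. We fix a singular value decomposition
\[
p=1+\sum_n\rho_n\,e_n\otimes f_n,\qquad 1>\rho_1\ge\rho_2\ge\dots>0,
\]
with orthonormal, centered, continuous functions $e_n$ on $\X$ and $f_n$ on $\Y$. For $Z=(X,Y)\sim\pi$ this gives
\begin{equation}\label{eq:cond}
\E[e_n(X)\mid Y]=\rho_nf_n(Y),\qquad \E[f_n(Y)\mid X]=\rho_ne_n(X).
\end{equation}
The condition $\rho_1<1$ holds whenever $p>0$. On finite spaces it means that the bipartite graph $\{p>0\}$ is connected.

We write $z_l=(x_l,y_l)$, $l=1,\dots,M$, for the pairs of one batch and $\zb q\coloneqq(q_{kj})_{k,j}$ with $q_{kj}\coloneqq q(x_k,y_j)$. All losses are invariant under permutations of the columns, so the true pairing enters only the proofs. The symbol $\zb1$ denotes a vector or matrix of ones, and $D_a$ is the diagonal matrix with diagonal $a$. For non-negative vectors or matrices, $\KL(w|w')\coloneqq\sum_i(w_i\log(w_i/w_i')-w_i+w_i')$. Unless stated otherwise, constants $C$ and $O(\cdot)$ depend only on $\pi$ and $\lambda$. A random variable is $O_*(t)$ if, for every finite $r$, its $L^r$ norm is at most $C_rt$.

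%------------------------------------------------------------------
\section{Inference functionals}\label{sec:functionals}
%------------------------------------------------------------------
We define the losses in Subsection \ref{sub:loss} and the density $p_\lambda$ in Subsection \ref{sub:passage}. Subsection \ref{sub:main} contains the main theorem, and Subsection \ref{sub:nogo} deals with general convex losses.

\subsection{Matching functionals}\label{sub:loss}
Call $W\in\R_{\ge0}^{M\times M}$ \emph{feasible} if all its column means are one, and let $\overline W$ be its vector of row means.

\begin{definition}[Matching functional]
For $\lambda\in[0,\infty]$ and $A\in\R_{\ge0}^{M\times M}$, let
\[
\ell_\lambda(A)\coloneqq\min_{W\text{ feasible}}L_\lambda(A;W),\qquad
L_\lambda(A;W)\coloneqq\frac1M\sum_{k,j}W_{kj}\log\frac{W_{kj}}{A_{kj}}+\lambda\KL(\overline W|\zb1),
\]
where $\infty\cdot0=0$. The {\rm population functional} is $J_{M,\lambda}(q)\coloneqq\E\,\ell_\lambda(\zb q)$. The {\rm empirical functional} $J^N_{M,\lambda}(q)$ is the average of $\ell_\lambda(\zb q)$ over the $N$ batches.
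\end{definition}

The inner problem is entropic transport with one relaxed marginal \cite{CPSV}. Since $L_\lambda$ is jointly convex and lower semi-continuous, so is $\ell_\lambda$. For $\lambda=0$, minimizing column by column gives \eqref{eq:two}. Hence $J_{M,0}$ is $M$ times the approximate inference functional of \cite{BBSSS}. We set
\[
\alpha\coloneqq\frac{\lambda}{1+\lambda},\qquad\psi(a)\coloneqq\lambda(1-a^{-1/\lambda}),
\]
with $\alpha=1$ and $\psi=\log$ for $\lambda=\infty$. The case $\lambda=0$ is included for comparison. In this case we assume $p>0$, take all row scalings $a$ equal to $\zb1$, and omit the terms containing $\psi$, $1/\lambda$ or $1/\alpha$.

\begin{lemma}[Duality gap]\label{lem:dual}
For $a,b\in\R_{>0}^M$ let
\[
d(A;a,b)\coloneqq\sum_k\psi(a_k)+\sum_j\log b_j+M-\frac1M\sum_{k,j}A_{kj}a_kb_j .
\]
Then every feasible $W$ satisfies
\begin{equation}\label{eq:gap}
L_\lambda(A;W)-d(A;a,b)=\tfrac1M\KL(W|D_aAD_b)+\lambda\KL(\overline W|a^{-1/\lambda}).
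\end{equation}
In particular, $\ell_\lambda(A)\ge d(A;a,b)$.
\end{lemma}

\begin{proof}
Expand the right-hand side, using $\sum_kW_{kj}=\sum_k\overline W_k=M$. For $0<\lambda<\infty$ the two terms $\mp\sum_k\overline W_k\log a_k$ cancel. For $\lambda=\infty$ both sides are infinite unless $\overline W=\zb1$, and then $\sum_k\overline W_k\log a_k=\sum_k\psi(a_k)$.
\end{proof}

By Sinkhorn's theorem \cite{Sin}, a positive matrix $A$ has a unique scaling $W(A)=D_aAD_b$ whose row and column means are all one. Its gap \eqref{eq:gap} vanishes for $\lambda=\infty$, so that
\begin{equation}\label{eq:sink}
\ell_\infty(A)=\sum_k\log a_k+\sum_j\log b_j .
\end{equation}

\subsection{The first passage density}\label{sub:passage}
Let $p^{(2k+1)}\in\mathcal B$ be the kernel of $\mathcal T(\mathcal T^*\mathcal T)^k$. The walk from the introduction steps down with probability $1/(1+\alpha)\ge1/2$. Hence $\tau$ is almost surely finite, and it is odd. Conditioning on the first step shows that $\Phi(t)\coloneqq\E\,t^\tau$ satisfies
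\begin{equation}\label{eq:Phi}
(1+\alpha)\Phi(t)=t\big(1+\alpha\Phi(t)^2\big),\quad\text{so}\quad
\Phi(t)=\frac{2t}{1+\alpha+\sqrt{(1+\alpha)^2-4\alpha t^2}},\quad t\in[0,1].
\end{equation}

\begin{proposition}[First passage density]\label{prop:passage}
The function $p_\lambda\coloneqq\sum_{k\ge0}\mathbb P(\tau=2k+1)\,p^{(2k+1)}$ has the following properties.
\begin{itemize}
\item[i)] It belongs to $\mathcal B$, and $0<p_\lambda\le\max p$.
\item[ii)] We have $p_\lambda=1+\sum_n\Phi(\rho_n)\,e_n\otimes f_n$. If $\lambda>0$, then $\Phi(\rho_n)<\rho_n$ for all $n$.
\item[iii)] The operator $\mathcal S=T_{p_\lambda}$ solves the Riccati equation
\begin{equation}\label{eq:riccati}
(1+\alpha)\mathcal S=\mathcal T+\alpha\,\mathcal S\mathcal T^*\mathcal S .
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
Each value of $p^{(2k+1)}$ is an average of values of $p$. Thus the series converges uniformly to an element of $\mathcal B$ bounded by $\max p$. With $T\coloneqq T_{p-1}$ and $k\ge1$ we have
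\[
|p^{(2k+1)}(x,y)-1|=\big|\big\langle p(\cdot,y)-1,\,T^*(TT^*)^{k-1}(p(x,\cdot)-1)\big\rangle\big|\le\rho_1^{2k-1}\max p .
\]
For $\lambda>0$ all odd values of $\tau$ have positive probability, so $p_\lambda>0$. Part ii) follows from $p^{(2k+1)}=1+\sum_n\rho_n^{2k+1}e_n\otimes f_n$. Part iii) follows from ii) and \eqref{eq:Phi}.
\end{proof}

\subsection{Population minimizer}\label{sub:main}
The function $d(\zb q;a,b)$ is affine in $q$. Therefore one choice of random scalings $a,b$ bounds $J_{M,\lambda}$ from below on all of $\mathcal D$, however irregular the competitors are. We use scalings which are linear statistics of the batch.

Let $U(x,z)$, $V(y,z)$ and $v_0(y)$ be bounded measurable functions, where $U$ and $V$ are $\pi$-centered in $z\in\X\times\Y$, and $U=0$ if $\lambda=0$. With $\chi$ the projection of $\R$ onto $[-\frac12,\frac12]$, put
\begin{equation}\label{eq:ab}
\begin{aligned}
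u_k&\coloneqq\frac1M\sum_{l\ne k}U(x_k,z_l),& a_k&\coloneqq1+\chi(u_k),\\
v_j&\coloneqq\frac1M\sum_{l\ne j}V(y_j,z_l)+\frac{v_0(y_j)}M,\qquad& b_j&\coloneqq1+\chi(v_j).
\end{aligned}
\end{equation}
Norms of $U$ and $V$ are taken in $L^2(\mu\otimes\pi)$ and $L^2(\nu\otimes\pi)$. The next two lemmas are proved in Appendix \ref{app}.

\begin{lemma}[Expected dual value]\label{lem:value}
For all $q\in\mathcal D$, the scalings \eqref{eq:ab} satisfy
\[
\E\,d(\zb q;a,b)=-\frac{\|U\|^2}{2\alpha}-\frac{\|V\|^2}2+\int(1-q)v_0\diff m-\int qG\diff m+O(1/M),
\]
where
\[
G(x,y)\coloneqq p(x,y)-1+\E[U(x,Z)\mid Y=y]+\E[V(y,Z)\mid X=x]+\E[U(x,Z)V(y,Z)].
\]
The constant depends on a bound for $|U|,|V|,|v_0|$, but not on $q$.
\end{lemma}

Now fix a reference density
\begin{equation}\label{eq:g}
g=1+\sum_ns_n\,e_n\otimes f_n\in\mathcal B,\qquad g>0,\quad0\le s_n\le\rho_n,
\end{equation}
and let $S\coloneqq T_{g-1}$. For $z=(x',y')$ consider the linearized scaling equations
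\begin{equation}\label{eq:lin}
V(\cdot,z)+SU(\cdot,z)=1-g(x',\cdot),\qquad
U(\cdot,z)+\alpha S^*V(\cdot,z)=\alpha\big(1-g(\cdot,y')\big).
\end{equation}
Since $\|S\|<1$, they have a unique solution in $L^2$. As $S$ has a continuous kernel, the equations define $U$ and $V$ everywhere as continuous functions. Like the right-hand sides, they are centered in each of their two arguments. We call \eqref{eq:ab} with these $U,V$ and $v_0=0$ the \emph{scalings of $g$}.

\begin{lemma}[Expected gap]\label{lem:gap}
Let $a,b$ be the scalings of $g$, and let $q\in\mathcal B$ with $1/B\le q\le B$. Then
\[
0\le J_{M,\lambda}(q)-\E\,d(\zb q;a,b)\le C\big(\|q-g\|_2^2+1/M\big),
\]
where $C$ also depends on $g$ and $B$.
\end{lemma}

\begin{proposition}[Limit value]\label{prop:value}
For $g$ as in \eqref{eq:g} we have $J_{M,\lambda}(g)=F_\lambda(g)+O(1/M)$, with a constant depending on $g$, where
\[
F_\lambda(g)\coloneqq\sum_n\frac{\frac12(1+\alpha)s_n^2-s_n\rho_n}{1-\alpha s_n^2}.
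\]
For the scalings of $g$, the function $G$ equals $\sum_nG_n\,e_n\otimes f_n$ with
\begin{equation}\label{eq:Gn}
G_n=\frac{\rho_n(1+\alpha s_n^2)-(1+\alpha)s_n}{(1-\alpha s_n^2)^2}.
\end{equation}
\end{proposition}

\begin{proof}
We regard $e_n$ and $f_n$ also as functions of $z=(x',y')$. The solution of \eqref{eq:lin} is $U=\sum_ne_n(x)U_n(z)$, $V=\sum_nf_n(y)V_n(z)$ with
\begin{equation}\label{eq:UV}
U_n=\frac{\alpha s_n(s_ne_n-f_n)}{1-\alpha s_n^2},\qquad V_n=\frac{s_n(\alpha s_nf_n-e_n)}{1-\alpha s_n^2}.
\end{equation}
By \eqref{eq:cond}, functions with different indices are orthogonal in $L^2(\pi)$. Moreover, $\E[U_n\mid Y]=\E[U_nf_n]f_n$ and $\E[V_n\mid X]=\E[V_ne_n]e_n$. So $G$ is diagonal, and its four terms combine to
\[
G_n=\E[(e_n+U_n)(f_n+V_n)]=\frac{\E[(e_n-\alpha s_nf_n)(f_n-s_ne_n)]}{(1-\alpha s_n^2)^2}.
\]
This is \eqref{eq:Gn}. Put
\begin{equation}\label{eq:bg}
\begin{aligned}
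\beta_n&\coloneqq\E(f_n-s_ne_n)^2=1+s_n^2-2s_n\rho_n,\\
\gamma_n&\coloneqq\E(e_n-\alpha s_nf_n)^2=1+\alpha^2s_n^2-2\alpha s_n\rho_n.
\end{aligned}
\end{equation}
Lemmas \ref{lem:value} and \ref{lem:gap} with $q=g$ give
\[
J_{M,\lambda}(g)=-\sum_n\Big(\frac{s_n^2(\alpha\beta_n+\gamma_n)}{2(1-\alpha s_n^2)^2}+s_nG_n\Big)+O(1/M).
\]
Over the common denominator $(1-\alpha s_n^2)^2$, the $n$-th bracket has the numerator $(1-\alpha s_n^2)(s_n\rho_n-\frac12(1+\alpha)s_n^2)$.
\end{proof}

By \eqref{eq:Phi}, the coefficients \eqref{eq:Gn} vanish for $g=p_\lambda$. This already shows that $p_\lambda$ is optimal up to $O(1/M)$. Perturbing its scalings yields quadratic growth.

\begin{theorem}[Population minimizer]\label{thm:main}
Let Assumption \ref{asp} hold and put $F^*\coloneqq-\frac12\sum_n\rho_n\Phi(\rho_n)$.
\begin{itemize}
\item[i)] For all $q\in\mathcal B$ with $\min p_\lambda\le q\le\max p$, we have
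\[
J_{M,\lambda}(q)\le F^*+C\|q-p_\lambda\|_2^2+C/M.
\]
\item[ii)] For all $q\in\mathcal D$, we have
\[
J_{M,\lambda}(q)\ge F^*+\tfrac18\|q-p_\lambda\|_1^2-C/M.
\]
\end{itemize}
In particular, if $p_\lambda\in Q\subset\mathcal D$, then every minimizer $q$ of $J_{M,\lambda}$ over $Q$ satisfies $\|q-p_\lambda\|_1\le CM^{-1/2}$.
\end{theorem}

\begin{proof}
Let $U,V$ solve \eqref{eq:lin} for $g=p_\lambda$, so that $s_n=\Phi(\rho_n)$. By \eqref{eq:Phi} we have $G=0$ and $F_\lambda(p_\lambda)=F^*$. The previous proof then gives $-\|U\|^2/(2\alpha)-\|V\|^2/2=F^*$. Part i) follows from Lemmas \ref{lem:value} and \ref{lem:gap}.

For ii), define an operator on $L^2(\mu)$ by $R\phi(x)\coloneqq\phi(x)+\E[U(x,Z)\phi(X)]$. By \eqref{eq:cond} and \eqref{eq:UV}, it is the identity on the orthogonal complement of the $e_n$, and
\begin{equation}\label{eq:w}
Re_n=w_ne_n,\qquad\E[V_n\mid X]=-s_nw_ne_n,\qquad
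w_n\coloneqq\frac{1-\alpha s_n\rho_n}{1-\alpha s_n^2}=\frac{1-\alpha^2s_n^2}{1-\alpha^2s_n^4}.
\end{equation}
The last equality uses \eqref{eq:Phi}. Since $\alpha^2s_n^2(2-s_n^2)\le1$, we have $w_n\ge\frac12$. Hence $\|R^{-1}\|\le2$.

Let $h$ be a bounded measurable function on $\X\times\Y$. Put
\[
\bar h(y)\coloneqq\int h(\cdot,y)\diff\mu,\qquad h_0\coloneqq h-\bar h,\qquad H(\cdot,y)\coloneqq-R^{-1}h_0(\cdot,y).
\]
Then $H$ is centered in $x$ and $\|H\|_2\le2\|h\|_2$. Since $R-I$ has a bounded kernel, also $\sup|H|\le C\sup|h|$. Let $a,b^h$ be the scalings \eqref{eq:ab} built from $U$, from $V(y,z)+H(x',y)$ in place of $V$, and from $v_0=-\bar h$.

This changes $G$ from $0$ to $H(x,y)+\E[U(x,Z)H(X,y)]=-h_0(x,y)$. By \eqref{eq:w}, the inner product of $V$ and $H$ in $L^2(\nu\otimes\pi)$ is
\[
-\sum_ns_nw_n\langle e_n\otimes f_n,H\rangle=\sum_ns_n\langle e_n\otimes f_n,h_0\rangle=\int p_\lambda h_0\diff m .
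\]
Finally, $\int\bar h\diff m=\int p_\lambda\bar h\diff m$. Lemma \ref{lem:value} now gives, for all $q\in\mathcal D$,
\begin{equation}\label{eq:key}
\begin{aligned}
\E\,d(\zb q;a,b^h)&=F^*+\int(q-p_\lambda)h\diff m-\tfrac12\|H\|_2^2+O(1/M)\\
&\ge F^*+\int(q-p_\lambda)h\diff m-2\|h\|_2^2-C/M .
\end{aligned}
\end{equation}
Here $C$ depends on $h$ only through a bound for $|h|$. Choose $h=\frac14\|q-p_\lambda\|_1\operatorname{sign}(q-p_\lambda)$, for which $|h|\le\frac12$, and apply Lemma \ref{lem:dual}. This proves ii). The last claim follows by comparing ii) with i) at $p_\lambda$.
\end{proof}

\subsection{Convex losses with the symmetries of the permanent}\label{sub:nogo}
One might hope to remove the bias by a better convex approximation of $\ell_{\per}$. This is impossible without giving up one of its symmetries.

\begin{definition}[Symmetric loss]
A function $\ell\colon\R_{>0}^{M\times M}\to\R$ is a {\rm symmetric loss} if $\ell(\zb1)=0$, if it is invariant under permutations of the rows and of the columns, and if
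\[
\ell(D_aAD_b)=\ell(A)-\sum_k\log a_k-\sum_j\log b_j\qquad\text{for all }a,b\in\R^M_{>0}.
\]
\end{definition}

Both $\ell_{\per}$ and $\ell_\infty$ are symmetric. By \eqref{eq:sink}, a convex symmetric loss satisfies
\begin{equation}\label{eq:split}
\ell(A)=\ell_\infty(A)+\ell(W(A)),\qquad\ell(W(A))\ge0 .
\end{equation}
The inequality holds because $\zb1$ is the average of the row permutations of $W(A)$. On the other hand, van der Waerden's inequality $\per W(A)\ge M!$, proved in \cite{Ego,Fal}, says that $\ell_{\per}\le\ell_\infty$. So among all convex symmetric losses, $\ell_\infty$ is closest to $\ell_{\per}$ at every matrix.

\begin{theorem}[Convex symmetric losses are inconsistent]\label{thm:nogo}\leavevmode
\begin{itemize}
\item[i)] Let $p>0$ and $p\not\equiv1$. There are a positive $q\in\mathcal B$ and constants $\kappa,M_0>0$ such that $\E\,\ell(\zb q)\le\E\,\ell(\zb p)-\kappa$ for all $M\ge M_0$ and all convex symmetric losses $\ell$.
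\item[ii)] Let $M\ge2$, let $\ell$ be a convex symmetric loss, and let $\mu=\nu$ be uniform on $\{-1,1\}$. There is a positive true density $p\in\mathcal B$ which does not minimize $\E\,\ell(\zb q)$ over the positive $q\in\mathcal B$.
\end{itemize}
\end{theorem}

\begin{proof}
i) We take $q=1+t(p-1)$ with a small $t\in(0,1)$. Then $F_\infty(q)<0=F_\infty(p)$. By \eqref{eq:split} and Proposition \ref{prop:value}, it suffices to find $t$, independent of $M$ and $\ell$, such that for large $M$
\begin{equation}\label{eq:goal}
\E\,\ell(W(\zb q))\le\E\,\ell(W(\zb p)).
\end{equation}

1. Let $\Lambda$ be a matrix with zero row and column sums and entries greater than $-1$. Put $\varphi(\Lambda)\coloneqq\ell(\zb1+\Lambda)\ge0$. Let $\mathcal K(\Lambda)$ be the convex hull of the matrices obtained from $\Lambda$ by permuting rows and columns. It contains $0$, and $\varphi\le\varphi(\Lambda)$ on it.

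Suppose that $E,E'$ have zero row and column sums and entries at least $-1/M$. Then $E+\zb1/M$ and $E'+\zb1/M$ are doubly stochastic, so $E\Lambda E'\in\mathcal K(\Lambda)$ by Birkhoff's theorem. Let $P\coloneqq I-\zb1/M$, and let $r,c,\omega,\omega'$ be vectors with entries in $[-B,B]$. The choices $E=PD_rP/(2B)$ and $E=\pm Pr(P\omega)^\tT/(4B^2M)$, with $E'$ chosen likewise, give
\begin{equation}\label{eq:hull}
\frac{PD_r\Lambda D_cP}{4B^2}\in\mathcal K(\Lambda)\ \text{ if }r,c\ge0,
\qquad
\pm\frac{\omega^\tT\Lambda\omega'}{16B^4M^2}\,Pr(Pc)^\tT\in\mathcal K(\Lambda).
\end{equation}

2. Write $W(\zb p)=D_{a'}\zb pD_{b'}=\zb1+\Lambda$ and $W(\zb q)=D_a\zb qD_b=\zb1+\Lambda_t$, where $a$ and $a'$ have mean one. With this normalization, the scalings of a matrix with entries in $[\delta,1/\delta]$ lie in $[\delta^2,\delta^{-2}]$. This follows from the column equations and then the row equations. Hence $a',b'$ are bounded above and below, and $a,b=\zb1+O(t)$ entrywise, uniformly in the batch and in $M$. With $r=a/a'$ and $c=b/b'$ we have
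\begin{equation}\label{eq:three}
\Lambda_t=PW(\zb q)P=(1-t)\,P(a-\zb1)(Pb)^\tT+t\,Pr(Pc)^\tT+t\,PD_r\Lambda D_cP .
\end{equation}

3. Consider the $2\times2$ matrix with entries $M^{-2}\sum_{k,j}\phi(x_k)p_{kj}\phi'(y_j)$, where $\phi\in\{1,e_1\}$ and $\phi'\in\{1,f_1\}$. It converges in probability to $\operatorname{diag}(1,\rho_1)$, which has Frobenius distance $\rho_1$ from the matrices of rank one. It is also the sum of a matrix of rank one and the matrix with entries $M^{-2}\omega^\tT\Lambda\omega'$, where $\omega_k=\phi(x_k)/a_k'$ and $\omega'_j=\phi'(y_j)/b_j'$. So for large $M$, with probability at least $\frac12$, one of these four pairs of bounded vectors satisfies $|\omega^\tT\Lambda\omega'|\ge\rho_1M^2/4$. Since $\varphi\ge0$, we can fix one realization $\Lambda'$ with this property and with $\varphi(\Lambda')\le2\,\E\varphi(\Lambda)$.

By \eqref{eq:hull}, if $t$ is below a threshold depending only on $\pi$, the first two terms of \eqref{eq:three} lie in $\frac15\mathcal K(\Lambda')$ and the third lies in $\frac15\mathcal K(\Lambda)$, for every batch. Convexity and $\varphi(0)=0$ give $\varphi(\Lambda_t)\le\frac25\varphi(\Lambda')+\frac15\varphi(\Lambda)$. Taking expectations proves \eqref{eq:goal}.

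ii) Here constants may depend on $M$. For a small matrix $E$ we have $W(\zb1+E)=\zb1+\Lambda$ with $\Lambda=O(|E|)$, where $|\cdot|$ is the Frobenius norm. Expanding $L_\infty$ to second order and minimizing over $\Lambda=P\Lambda P$ gives
\[
\ell_\infty(\zb1+E)=-\frac1M\sum_{k,j}\log(1+E_{kj})-\frac{|PEP|^2}{2M}+O(|E|^3).
\]
Let $q^t(x,y)\coloneqq1+txy$, and let $\E_t$ refer to the true density $q^t$. Since $\E_t[|P\zb x|^2|P\zb y|^2]=(M-1)^2+O(t)$, we obtain for $0\le s\le t$ that
\[
\E_t\,\ell_\infty(\zb q^s)=-ts+\big(1-\tfrac1{2M}\big)s^2+O(t^3).
\]
Suppose that each $q^t$ minimizes $\E_t\,\ell(\zb q)$, and put $\Omega(t,s)\coloneqq\E_t\,\ell(W(\zb q^s))\ge0$. Comparing $q^s$ with $q^0=1$ and using \eqref{eq:split} shows $\Omega(s,s)=O(s^2)$. The likelihood ratio of the two batch laws is $1+O(t)$, so $\Omega(t,s)=\Omega(s,s)+O(t^3)$. Thus
\[
\E_t\,\ell(\zb q^s)=\Theta(s)-ts+O(t^3),\qquad
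\Theta(s)\coloneqq\Omega(s,s)+\big(1-\tfrac1{2M}\big)s^2\ge\tfrac34s^2,\qquad\Theta(0)=0 .
\]
Minimality gives $\Theta(t)-\Theta(s)\le t(t-s)+O(t^3)$. Summing over $(t,s)=(\delta,0),(2\delta,\delta),(3\delta,2\delta)$ yields $\frac{27}4\delta^2\le\Theta(3\delta)\le6\delta^2+O(\delta^3)$. This is false for small $\delta$.
\end{proof}

Thus a loss can have any two of the properties convex, symmetric and consistent, but not all three. The three pairs are realized by $\ell_\infty$, $\ell_{\per}$ and $\ell_0$.

%------------------------------------------------------------------
\section{Corrected estimation with entropic transport kernels}\label{sec:estimation}
%------------------------------------------------------------------
We now turn to finitely many batches. As in \cite{BSS}, the marginals $\mu$ and $\nu$ are assumed to be known. Subsection \ref{sub:sample} removes the bias, and Subsection \ref{sub:var} computes the asymptotic variance.

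\subsection{Correction of the bias}\label{sub:sample}
For $q\in\mathcal B$, let $\mathcal Rq$ be the kernel of $(1+\alpha)T_q(I+\alpha T_q^*T_q)^{-1}$. This replaces each singular value $s$ by $(1+\alpha)s/(1+\alpha s^2)$. Hence $\mathcal Rp_\lambda=p$ by \eqref{eq:Phi}. In general, $\mathcal Rq$ has the correct marginals but may take negative values.

\begin{theorem}[Finitely many batches]\label{thm:sample}
Let $Q\subset\mathcal B$ be compact with finite-dimensional span. Let $q_0\in Q$ satisfy $\min p_\lambda\le q_0\le\max p$, and let $\hat q$ be a measurable minimizer of $J^N_{M,\lambda}$ over $Q$. Then, for all $N$ and $M$,
\[
\tfrac14\,\E\|\mathcal R\hat q-p\|_2^2\le\E\|\hat q-p_\lambda\|_2^2\le C\|q_0-p_\lambda\|_2^2+C_Q\Big(\frac1N+\frac1M\Big),
\]
where only $C_Q$ depends on $Q$.
\end{theorem}

\begin{proof}
Let $A,A'$ be self-adjoint Hilbert--Schmidt operators with orthonormal eigenbases $\phi_i,\phi_j'$ and eigenvalues $t_i,t_j'$. If $f$ is Lipschitz, then
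\[
\|f(A)-f(A')\|_{\rm HS}^2=\sum_{i,j}(f(t_i)-f(t'_j))^2\langle\phi_i,\phi_j'\rangle^2\le\operatorname{Lip}(f)^2\|A-A'\|_{\rm HS}^2.
\]
Apply this to the operators $\big(\begin{smallmatrix}0&T_q^*\\T_q&0\end{smallmatrix}\big)$ and the odd, $2$-Lipschitz function $f(s)=(1+\alpha)s/(1+\alpha s^2)$. This gives the first inequality.

For the second, fix a ball around $0$ in the span of $Q-p_\lambda$ which contains $Q-p_\lambda$. In the following, $O_*$ may depend on $Q$. For $\theta$ in this ball, let $q=p_\lambda+\theta$ and take the scalings $a,b^h$ from \eqref{eq:key} with $h=\theta/4$. The corresponding $v_j$ are affine in $\theta$, and $u_k$ does not depend on $\theta$. Put
\[
\Psi(\theta)\coloneqq\sum_k\psi(a_k)+\sum_j\Big(v_j-\frac{v_j^2}2+\frac{v_j^3}3\Big)+M-\frac1M\sum_{k,j}q_{kj}(1+u_k)(1+v_j).
\]
This is a random polynomial of degree at most three in $\theta$. By \eqref{eq:taylor} below, it differs from $d(\zb q;a,b^h)$ by at most $\mathcal E\coloneqq C_Q\sum_k(u_k^4+\sup_\theta v_k^4)$. Since $u_k$ and the finitely many coefficients of $v_k$ are $O_*(M^{-1/2})$, we have $\E\,\mathcal E\le C_Q/M$. So \eqref{eq:key} gives
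\[
\E\Psi(\theta)\ge F^*+\tfrac18\|\theta\|_2^2-C_Q/M,\qquad\theta\in Q-p_\lambda .
\]

Next we bound $\E\Psi(\theta)^2$ on the whole ball. Let $q_{k\bullet}$ and $q_{\bullet j}$ be the row and column means of $\zb q$. They equal $1+O_*(M^{-1/2})$, and
\begin{align*}
\Psi(\theta)={}&-\frac1M\sum_{k,j}(q_{kj}-1)+\sum_k\big(\psi(a_k)-u_kq_{k\bullet}\big)\\
&+\sum_j\Big(v_j(1-q_{\bullet j})-\frac{v_j^2}2+\frac{v_j^3}3\Big)-\frac1M\sum_{k,j}q_{kj}u_kv_j .
\end{align*}
The last three terms are $O_*(1)$. The first is bounded in $L^2$, because $q-1$ is centered in each variable. So $\E\Psi(\theta)^2\le C_Q$. By interpolation at finitely many points, the coefficients of $\Psi$ have second moments at most $C_Q$.

Denote averages over the batches by a bar. We conclude that $\overline\Psi(\theta)-\E\Psi(\theta)\ge\Gamma_0-\Gamma\|\theta\|_2$ on the ball, for random variables with $\E\Gamma_0=0$ and $\E\Gamma^2\le C_Q/N$. Lemma \ref{lem:dual} now gives
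\[
J^N_{M,\lambda}(q_0)\ge J^N_{M,\lambda}(\hat q)\ge F^*+\tfrac1{16}\|\hat q-p_\lambda\|_2^2+\Gamma_0-4\Gamma^2-\overline{\mathcal E}-C_Q/M .
\]
Take expectations and apply Theorem \ref{thm:main}\,i) to $q_0$.
\end{proof}

We apply this to the hypothesis spaces of \cite[Section 4]{BBSSS}. Let $\tilde\mu$ and $\tilde\nu$ be probability measures on $K$ points of $\X$ and $L$ points of $\Y$. Let $k_\mu$ be the continuous density of the coupling $\gamma$ of $\mu$ and $\tilde\mu$ which minimizes $\int\operatorname{dist}^2\diff\gamma+\varepsilon\KL(\gamma|\mu\otimes\tilde\mu)$. Define $k_\nu$ likewise, and put
\[
Q\coloneqq\Big\{\int k_\mu(\cdot,\tilde x)\otimes k_\nu(\cdot,\tilde y)\diff\xi(\tilde x,\tilde y):\ \xi\text{ is a coupling of }\tilde\mu\text{ and }\tilde\nu\Big\}\subset\mathcal B .
\]

\begin{corollary}[Entropic transport kernels]
If $p$ is Lipschitz continuous, then for this class, with $W_2$ the Wasserstein distance,
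\[
\E\|\mathcal R\hat q-p\|_2^2\le C\big(W_2^2(\mu,\tilde\mu)+W_2^2(\nu,\tilde\nu)+\varepsilon\log(KL)\big)+C_Q\Big(\frac1N+\frac1M\Big).
\]
\end{corollary}

\begin{proof}
Starting from $x\sim\mu$, move along the coupling $\gamma$ to $\tilde x$ and, conditionally independently, back to a point $x'$. Independently, pass from $y\sim\nu$ to $y'$ in the same way. Put $q_0(x,y)\coloneqq\E[p_\lambda(x',y')\mid x,y]$. Then $\min p_\lambda\le q_0\le\max p$. Moreover $q_0\in Q$, where $\xi$ has the density $\int k_\mu(\cdot,\tilde x)\otimes k_\nu(\cdot,\tilde y)\,p_\lambda\diff m$ with respect to $\tilde\mu\otimes\tilde\nu$.

Each $p^{(2k+1)}$ inherits the Lipschitz constant of $p$ in each variable, and so does $p_\lambda$. By Jensen's inequality, $\|q_0-p_\lambda\|_2^2\le C\,\E[\operatorname{dist}^2(x,x')+\operatorname{dist}^2(y,y')]$. Finally,
\[
\E\operatorname{dist}^2(x,x')\le4\int\operatorname{dist}^2\diff\gamma\le4\big(W_2^2(\mu,\tilde\mu)+\varepsilon\log K\big),
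\]
since every coupling of $\mu$ and $\tilde\mu$ has relative entropy at most $\log K$. The same argument applies to $y$.
\end{proof}

\subsection{Asymptotic variance}\label{sub:var}
Let $\X$ and $\Y$ be finite, as they are after binning the data, and let $Q=\mathcal B$. Complete $(e_k)$ and $(f_l)$ to orthonormal bases of the centered functions, with $\rho_n=0$ for the new indices. Put $s_n=\Phi(\rho_n)$, and let $\beta_n,\gamma_n>0$ be given by the right-hand sides of \eqref{eq:bg}. Entries outside the range of a rectangular matrix are read as zero.

\begin{theorem}[Central limit theorem]\label{thm:clt}
Let $N,M\to\infty$ with $N/M^2\to0$. Then the matrix $\big(\sqrt N\langle\mathcal R\hat q-p,e_k\otimes f_l\rangle\big)_{k,l}$ converges in law to the Gaussian distribution with density proportional to $\exp(-\mathcal I_\lambda/2)$, where
\[
\mathcal I_\lambda(\Delta)\coloneqq\sum_{k,l}\frac{(\Delta_{kl}+\alpha s_ks_l\Delta_{lk})^2}{\gamma_k\beta_l}.
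\]
\end{theorem}

\begin{proof}
Let $1+\zeta$ and $1+\eta$ be the densities of the two empirical measures of a batch with respect to $\mu$ and $\nu$. For $q\in\mathcal B$ near $p_\lambda$, write $S=T_{q-1}$ and consider the scaling equations
\[
b\cdot T_q\big(a(1+\zeta)\big)=1,\qquad a=\big(T_q^*(b(1+\eta))\big)^{-\alpha}
\]
for functions $a$ on $\X$ and $b$ on $\Y$. For $\zeta=\eta=0$ they are solved by $a=b=1$. Their linearization there is invertible if $\alpha<1$. If $\alpha=1$, we add the normalization $\int a\diff\mu=1$ and an unknown constant factor in the second equation. The linearization is then invertible because $\|S\|<1$, and the factor equals one because the empirical measures have the same mass.

The implicit function theorem thus gives a solution which is smooth in $(q,\zeta,\eta)$ near $(p_\lambda,0,0)$. Its first order terms $u,v$ in $(\zeta,\eta)$ satisfy $v=-S(\zeta+u)$ and $u=-\alpha S^*(\eta+v)$. Equivalently,
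\begin{equation}\label{eq:first}
(I-\alpha S^*S)(\zeta+u)=\zeta-\alpha S^*\eta,\qquad(I-\alpha SS^*)(\eta+v)=\eta-S\zeta .
\end{equation}
The scaled matrix has zero gap in \eqref{eq:gap}. Hence $\ell_\lambda(\zb q)$ is smooth in $q$ and is touched from below by the affine function $d(\cdot;a,b)$. Its derivative in a direction $\theta$ tangent to $\mathcal B$ is therefore $-M\langle\theta,a(1+\zeta)\otimes b(1+\eta)\rangle$. Only the centered parts of the two factors contribute.

By Hoeffding's inequality and Theorem \ref{thm:sample}, with probability tending to one this applies to $\hat q$ and all $N$ batches, and $\hat q>0$. Put $\hat S=T_{\hat q-1}$ and
\[
\mathcal G(S)\coloneqq\frac MN\sum_{i=1}^N(\eta^i-S\zeta^i)(\zeta^i-\alpha S^*\eta^i)^* .
\]
By \eqref{eq:first}, the optimality condition for $\hat q$ says that $\mathcal G(\hat S)$ equals $M$ times the batch average of a cubic form in $(\zeta^i,\eta^i)$ plus a remainder of fourth order. The coefficients of the form are bounded and depend only on $\hat q$. Each cubic monomial has mean $O(M^{-2})$ and standard deviation $O(M^{-3/2})$, and fourth moments are $O(M^{-2})$. Thus
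\[
\mathcal G(\hat S)=O_{\mathbb P}\big(M^{-1}+(MN)^{-1/2}\big)=o_{\mathbb P}(N^{-1/2}).
\]

Let $T=T_{p-1}$, $\hat T=T_{\mathcal R\hat q-1}$ and $S_\lambda=T_{p_\lambda-1}$. For fixed $S$ we have $\E\,\mathcal G(S)=T-(1+\alpha)S+\alpha ST^*S$, which vanishes at $S_\lambda$. By the definition of $\mathcal R$, we also have $(1+\alpha)\hat S=\hat T+\alpha\hat S\hat T^*\hat S$. The function $\sqrt N(\mathcal G-\E\,\mathcal G)$ is a polynomial in $S$ with tight coefficients, and $\hat S\to S_\lambda$ in probability. Hence
\[
\sqrt N\big(\hat T-T+\alpha\hat S(\hat T-T)^*\hat S\big)=\sqrt N\,\mathcal G(S_\lambda)+o_{\mathbb P}(1).
\]
The coordinates of $\sqrt M(\zeta-\alpha S_\lambda^*\eta)$ and $\sqrt M(\eta-S_\lambda\zeta)$ have variances $\gamma_k$ and $\beta_l$. They are pairwise uncorrelated, since $G_n=0$ in \eqref{eq:Gn}. So they converge, with all moments, to independent Gaussian variables. By Lyapunov's theorem, the entries of $\sqrt N\mathcal G(S_\lambda)$ converge to independent centered Gaussian variables with variances $\gamma_k\beta_l$. The limit of the linear map on the left is $\Delta\mapsto(\Delta_{kl}+\alpha s_ks_l\Delta_{lk})_{k,l}$. It is invertible, and the claim follows.
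\end{proof}

\begin{corollary}[Full matching versus the half-step]\label{cor:var}
Let $p>0$. The limiting covariance for $\lambda=\infty$ is at most twice that for $\lambda=0$, in the sense of quadratic forms. For a simple singular value $\rho_n>0$, the asymptotic variance of its estimate is $(1-\rho_n^2)^2$ for $\lambda=\infty$ and $1-\rho_n^2$ for $\lambda=0$.
\end{corollary}

\begin{proof}
Put $c_n\coloneqq(1-\rho_n^2)^{1/2}$. For $\lambda=0$ we have $\gamma_n=1$ and $\beta_n=c_n^2$. For $\lambda=\infty$ we have $\rho_n=2s_n/(1+s_n^2)$, $c_n=(1-s_n^2)/(1+s_n^2)$ and $\beta_n=\gamma_n=c_n^2(1+s_n^2)$. Substitution gives
\[
\mathcal I_0=\sum_{k,l}\frac{\Delta_{kl}^2}{c_l^2},\qquad
2\,\mathcal I_\infty=\sum_{k,l}\frac{(1+c_kc_l)\Delta_{kl}^2+\rho_k\rho_l\Delta_{kl}\Delta_{lk}}{c_k^2c_l^2}.
\]
After padding $\Delta$ with zeros to a square matrix, we get
\[
2\,\mathcal I_\infty-\mathcal I_0\ge\sum_{k,l}\frac{(\rho_k\Delta_{kl}+\rho_l\Delta_{lk})^2}{2c_k^2c_l^2}\ge0.
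\]
The first order change of a simple singular value is $\Delta_{nn}$. This entry appears in $\mathcal I_0$ only as $\Delta_{nn}^2/c_n^2$, and in $\mathcal I_\infty$ only as $\Delta_{nn}^2/c_n^4$.
\end{proof}

For $\rho_n=0.99$, for instance, corrected matching asymptotically needs about fifty times fewer batches for the same accuracy.

%------------------------------------------------------------------
\section{Examples}\label{sec:examples}
%------------------------------------------------------------------
We first compute $p_\lambda$ for noisy dynamics on the torus. Then we compare \eqref{eq:riccati} with a published experiment.

\subsection{Torus}
Let $\X=\Y=(\R/\mathbb Z)^d$ with the uniform measure, and let $Y=\phi(X)+\sigma\Xi$. Here $\phi$ is a volume preserving homeomorphism and $\Xi$ is an independent standard Gaussian vector. For $\phi=\mathrm{id}$ this is the colocalization model of \cite[Section 6.2]{BBSSS}. The operator $\mathcal T\mathcal T^*$ is the convolution with a Gaussian of variance $2\sigma^2$. Hence $p_\lambda$ is the density of the model
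\[
Y=\phi(X)+\sigma\sqrt\tau\,\Xi ,
\]
with $\tau$ independent of $X$ and $\Xi$. So the map $\phi$ is learned correctly, and only the noise is changed.

\paragraph{Finite $\lambda$.}
Here $\E\tau=1+2\lambda$. The variance of the noise is inflated by exactly this factor.

\paragraph{Full matching.}
For $\lambda=\infty$ we have $\E\tau=\infty$. At a frequency $\omega$, the learned noise has the Fourier coefficient
\[
\Phi\big(e^{-\sigma^2|\omega|^2/2}\big)=1-\sigma|\omega|+O(\sigma^2|\omega|^2).
\]
The spectral gap is therefore of order $\sigma$ instead of $\sigma^2$. Let $\phi=\mathrm{id}$ and $\sigma\to0$. After $\lfloor t/\sigma\rfloor$ steps, the displacement of the true particle tends to zero. Under $p_\infty$, its Fourier coefficients tend to $e^{-t|\omega|}$, which are those of the Cauchy process. Thus entropic matching of sufficiently large batches reports anomalous transport for particles which merely diffuse.

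\subsection{A Markov chain with five states}
In \cite[Section V]{MRTK}, the functional with $\lambda=\infty$ is minimized over all stochastic matrices, using $2000$ consecutive observations of $100$ particles. These batches are dependent, but in equilibrium each has the law in Assumption \ref{asp}. So the population functional is $J_{100,\infty}$. The true transition matrix and the averaged estimate reported in \cite[(16), (17)]{MRTK} are
\[
A=\begin{pmatrix}
.48&.50&0&.02&0\\ .33&.27&0&.40&0\\ 0&0&0&.54&.46\\ .26&0&.45&.29&0\\ 0&0&.51&0&.49
\end{pmatrix},\qquad
\hat A=\begin{pmatrix}
.39&.37&.07&.11&.06\\ .30&.23&.08&.32&.07\\ .08&.05&.10&.41&.35\\ .24&.06&.34&.27&.09\\ .08&.04&.39&.12&.37
\end{pmatrix}.
\]
Their entries differ by up to $0.13$. Let $\mu$ be the stationary law of $A$, and let $A^\dagger_{yx}=\mu_xA_{xy}/\mu_y$ be the reversed chain. Theorem \ref{thm:main} and \eqref{eq:riccati} predict $\hat A\approx\frac12(A+\hat AA^\dagger\hat A)$. Inserting the two published matrices gives
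\[
\tfrac12\big(A+\hat AA^\dagger\hat A\big)\approx\begin{pmatrix}
.390&.368&.072&.115&.055\\ .295&.230&.080&.322&.071\\ .082&.050&.102&.409&.350\\ .237&.064&.340&.267&.091\\ .079&.041&.388&.121&.370
\end{pmatrix}.
\]
All $25$ entries agree with $\hat A$ to within $0.006$, which is the size of its rounding error. No parameter was fitted.

%------------------------------------------------------------------
\section{Conclusion and outlook}\label{sec:conclusion}
%------------------------------------------------------------------
Entropic matching of large unpaired batches learns the true dynamics run back and forth until a first passage time. Among the matching functionals, only the one of \cite{BBSSS} is consistent, and every convex loss with the symmetries of the permanent is biased. Full matching is nevertheless useful. Its bias is explicitly invertible, and after the correction it estimates large singular values more accurately.

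Several questions remain open. We do not claim that the rate $M^{-1/2}$ in Theorem \ref{thm:main} is sharp. Our constants depend on $p$, so the Cauchy limit is established for $M\to\infty$ followed by $\sigma\to0$. The regime in which $M\sigma^d$ stays fixed is not covered. Section \ref{sec:estimation} assumes known marginals. Finally, Theorem \ref{thm:nogo} says nothing about non-convex losses. It would be interesting to find the analogue of $p_\lambda$ for the Bethe approximation, which is used in particle tracking \cite{CKKVZ}.

\appendix
%------------------------------------------------------------------
\section{Proofs of Lemmas \ref{lem:value} and \ref{lem:gap}}\label{app}
%------------------------------------------------------------------
The variables $u_k,v_j$ in \eqref{eq:ab} are uniformly bounded. Given $z_k$ and $z_j$, each is $1/M$ times a sum of independent, bounded, centered variables, plus a term $O(1/M)$. Hence they are $O_*(M^{-1/2})$, and their third and fourth moments are $O(M^{-2})$, also conditionally on $z_k,z_j$. Since $|\chi(t)-t|\le8t^4$, Taylor's formula gives
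\begin{equation}\label{eq:taylor}
\begin{gathered}
\psi(a_k)=u_k-\frac{u_k^2}{2\alpha}+\frac{\psi'''(1)}6u_k^3+O(u_k^4),\qquad
\log b_j=v_j-\frac{v_j^2}2+\frac{v_j^3}3+O(v_j^4),\\
a_kb_j=(1+u_k)(1+v_j)+O(u_k^4+v_j^4).
\end{gathered}
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:value}]
By the first line of \eqref{eq:taylor},
\[
\E\sum_k\psi(a_k)=-\frac{\|U\|^2}{2\alpha}+O(1/M),\qquad
\E\sum_j\log b_j=\int v_0\diff\nu-\frac{\|V\|^2}2+O(1/M).
\]
By the second line, $\E[a_1b_1\mid z_1]=1+O(1/M)$ and
\begin{align*}
\E[a_1b_2\mid z_1,z_2]=1+\frac1M\Big(&U(x_1,z_2)+V(y_2,z_1)+v_0(y_2)\\
&+\int U(x_1,z)V(y_2,z)\diff\pi(z)\Big)+O(M^{-2}),
\end{align*}
uniformly in $z_1,z_2$. The pair $(x_1,y_1)$ has law $p\cdot m$, and $(x_1,y_2)$ has law $m$. Integrating the last display over $y_1$ given $x_1$ and over $x_2$ given $y_2$, we obtain
\begin{align*}
\E\,\frac1M\sum_{k,j}q_{kj}a_kb_j&=\E[q_{11}a_1b_1]+(M-1)\,\E[q_{12}a_1b_2]\\
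&=\int q\,\big(M+G+v_0+O(1/M)\big)\diff m .
\end{align*}
The error is uniform in $(x,y)$, and $\int q\diff m=1$. Inserting the three expectations into the definition of $d$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gap}]
The lower bound is Lemma \ref{lem:dual}. For the upper bound we correct $D_a\zb qD_b$ to a feasible matrix. Its column and row residuals are
\[
c_j\coloneqq1-\frac{b_j}M\sum_kq_{kj}a_k,\qquad r_k\coloneqq a_k^{-1/\lambda}-\frac{a_k}M\sum_jq_{kj}b_j,
\]
with $r_k\coloneqq0$ if $\lambda=0$. Since $q\in\mathcal B$, both are $O_*(M^{-1/2})$.

1. We need a better bound in $L^2$. Discarding products of two small terms and the summands in which $k$ or $l$ equals $j$, we find
\[
-c_j=v_j+\frac1M\sum_{l\ne j}\big(q(x_l,y_j)-1\big)+\frac1{M^2}\sum_{\substack{k,l\ne j\\k\ne l}}q(x_k,y_j)U(x_k,z_l)+O_*(1/M).
\]
Given $z_j$, the bounded variable $q(x_k,y_j)U(x_k,z_l)-(T_qU(\cdot,z_l))(y_j)$ is centered in $z_k$ and in $z_l$ separately. Two such variables are uncorrelated unless they have the same set $\{k,l\}$. So their sum has $L^2$ norm $O(M)$. Put $\theta\coloneqq q-g$. Since $U(\cdot,z)$ is centered, $T_qU=SU+T_\theta U$. The first equation in \eqref{eq:lin} now gives, up to an error of $L^2$ norm $O(1/M)$,
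\[
-c_j=\frac1M\sum_{l\ne j}\Big(\theta(x_l,y_j)+\big(T_\theta U(\cdot,z_l)\big)(y_j)\Big).
\]
Given $z_j$, these summands are independent and centered. Their unconditional second moments are at most $C\|\theta\|_2^2$. For the rows we have
\[
-r_k=\frac{u_k}\alpha+\frac1M\sum_j(q_{kj}-1)+\frac1M\sum_jq_{kj}v_j+O_*(1/M),
\]
and the same argument applies with the second equation in \eqref{eq:lin}. Hence
\begin{equation}\label{eq:res}
\E\,c_j^2+\E\,r_k^2\le C\big(\|q-g\|_2^2/M+1/M^2\big).
\end{equation}

2. Let $\bar r,\bar c$ be the means of the residuals, and put $W_{kj}\coloneqq q_{kj}a_kb_j+r_k-\bar r+c_j$. The column means of $W$ are one. For $\lambda>0$ its row means are $a_k^{-1/\lambda}+\bar c-\bar r$. For $\lambda=\infty$ we have $\bar c=\bar r$, so the row means are one as well.

Suppose that all residuals are at most $1/(12B)$ in absolute value. Then $W\ge0$, because $q_{kj}a_kb_j\ge1/(4B)$. By \eqref{eq:gap} and the inequality $s\log(s/t)-s+t\le(s-t)^2/t$, we get
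\[
\ell_\lambda(\zb q)-d(\zb q;a,b)\le C\Big(\sum_kr_k^2+\sum_jc_j^2\Big).
\]
By Markov's inequality for sixth moments and a union bound, the complementary event has probability $O(M^{-2})$. On that event the feasible matrix $\zb1$ shows that the gap is at most $CM$. Taking expectations and using \eqref{eq:res} completes the proof.
\end{proof}

\end{document}
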